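# Candidate screening under a hard budget and the price of a single standard

Claude

*Autonomous unpublished manuscript*

## Abstract

An employer who retests candidates until they reach a common posterior threshold makes about equally reliable hires from every group, however noisy that group's tests are. We ask whether this remains true when the total number of tests is capped. We work in the Bernoulli screening model, with two equally skilled groups that differ in noise and a fixed number of openings for each. Unless skill is scarce, the answer is no. Directing each test to the shortlisted candidate with the lowest posterior makes bad hires exponentially more frequent in the noisier group. Every policy with a better error exponent must sometimes hold that group to a higher standard. We determine the optimal exponent exactly, with explicit policies, for an employer who keeps a single standard, for one who does not know the cap, and for one who is unrestricted. These exponents are distinct whenever the noise levels differ. If the noisier group has $k_2$ openings, a single standard wastes at most a $1/(k_2+2)$ fraction of the budget, and this is tight.

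## 1 Introduction

A firm has several openings and a limited number of interview slots. It keeps a shortlist, reinterviews the people on it, and replaces those who disappoint. When the slots run out, it hires whoever is on the list. Who should get the next interview?

The obvious choice is the shortlisted candidate about whom the firm has the most doubt. This choice also looks fair. Suppose that openings are reserved for two groups, and that interviews are less informative for one of them. The posterior probability of being skilled already accounts for the difference in noise. Comparing posteriors therefore seems to apply one standard to everybody.

Cohen, Lipton and Mansour [5] introduced a model of screening with repeated noisy tests in which this reasoning can be examined. They mention that interviews may be limited on average or absolutely, and their dynamic policy treats the first case. It tests a candidate until the posterior falls below the prior or reaches a threshold. A common threshold then gives the groups the same false discovery rate, up to a constant factor. The noisier group just takes longer.

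Under an absolute limit $N$, delay itself causes errors, because the firm may discover a mistake too late to repair it. We show that the obvious choice is then inefficient and produces unequal outcomes. We measure a policy by the exponential rate at which the probability of a bad hire decays with $N$. Provided skill is not scarce, we prove the following.

- Retesting the weakest shortlisted candidate is the best single-standard policy. Under it, the ratio of the two groups' false discovery rates grows exponentially (Theorem 2).
- An employer who does not know $N$ does best by demanding a fixed multiple more evidence from the noisier group. This also equalizes the groups' error exponents (Theorem 3).
- An employer who knows $N$ does better still, with an explicit index that depends on the remaining budget (Theorem 4).
- The worst-case loss from a single standard is exactly a $1/(k_2+2)$ fraction of the exponent (Theorem 6).

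Section 5 treats scarce skill.

### 1.1 Related work

Group-dependent noise as a source of discrimination goes back to Phelps [15] and Aigner and Cain [1]. Emelianov et al. [8] study its interaction with quotas in one- and two-stage selection. Fershtman and Pavan [9] study sequential recruitment when minority candidates are harder to evaluate. When the available information is fixed, a utility-maximizing decision maker applies one posterior threshold to all groups [6]. Our question is whether one standard should also govern the collection of information.

A second literature concerns finding a good item in an infinite pool. For the expected number of samples, greedy search is optimal [13, 3, 11]. For a fixed budget and one selected item, de Heide et al. [7] determine the error exponent up to a logarithmic factor when a positive fraction of the items is optimal. Gong and Sellke [10] find the sharp rate $\exp(-\Theta(N/\log^2N))$ for general unknown pools.

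In finite pools, Castañón [2] solved fixed-budget search for one target under symmetric noise. K. Cohen and Zhao [4] sample the item ranked $k$ or $k+1$ to find $k$ targets in asymptotically minimal expected time. Within each group we use the first of these rules. For general fixed-budget problems, the optimal adaptive exponent has been described by upper and lower bounds [14] or by variational problems [12].

We know of no earlier determination of the exponent when groups with different noise share a budget. Our tools, exponential supermartingales and changes of measure, are standard.

## 2 The Bernoulli Model with a Hard Budget

We follow [5]. Each of two groups $g\in\{1,2\}$ has an infinite pool of candidates, who are independently *skilled* with probability $p\in(0,1)$. A test of a candidate from group $g$ reports the skill incorrectly with probability $\eta_g$, independently of everything else. We assume $0<\eta_1\le\eta_2<1/2$ and write $\lambda_g=(1-\eta_g)/\eta_g$. When $g$ is one group, $h$ denotes the other.

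The employer knows these parameters and observes group membership. She performs $N$ adaptively chosen tests and then hires $k_g\ge1$ candidates from group $g$. Policies may be randomized.

A candidate's *score* is the log-likelihood ratio
$$U=(\#\text{passes}-\#\text{failures})\ln\lambda_g.$$
In either group, the posterior probability of being unskilled is
$$\varepsilon(U)=\frac{1-p}{m(U)},\qquad m(U)=pe^U+1-p.$$
The *bar* $\xi_g$ is the $k_g$-th highest score in group $g$. It is nonnegative, since untested candidates have score zero.

In general a policy may depend on $N$. We distinguish two restricted classes.

1. An **anytime** policy chooses its tests without using $N$.
2. A **single-standard** policy tests group $g$ only when $\xi_g\le\xi_h$. It may use $N$, and it may test anyone within that group.

**Loss.** Let $\mathrm{err}_g(N)$ be the probability that some hire from group $g$ is unskilled, and let $\mathrm{err}(N)$ be the probability that any hire is. The false discovery rate of group $g$ lies between $\mathrm{err}_g/k_g$ and $\mathrm{err}_g$. The *exponent* of a policy is
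$$\liminf_{N\to\infty}-\tfrac1N\ln\mathrm{err}(N).$$

**Rates.** Define
$$\rho_g(t)=(1-\eta_g)\lambda_g^{-t}+\eta_g\lambda_g^{t},\qquad R_g(t)=-\ln\rho_g(t).$$
The function $R_g$ is strictly concave, symmetric about $1/2$, and zero at $0$. Put
$$c_g=R_g\Big(\frac1{k_g+1}\Big),\qquad c=\min(c_1,c_2).$$
For $s\in[0,c_g]$, let $t_g(s)\in[0,\frac1{k_g+1}]$ solve $R_g(t)=s$. The function $t_g$ is increasing and convex, with $t_g(0)=0$.

For $0<t<1$, the expression $\rho(t)=\eta^t(1-\eta)^{1-t}+\eta^{1-t}(1-\eta)^t$ is strictly concave in $\eta$ and symmetric about $\eta=1/2$. So it increases on $(0,1/2)$, and $\eta_1<\eta_2$ implies $t_1(s)<t_2(s)$ for $0<s\le c$.

Until Section 5 we assume that skill is *not scarce*:
$$1-p+p/\lambda_g<\lambda_g^{-1/(k_g+1)}\qquad(g=1,2).\tag{1}$$
For any $p$ and $\eta_g$, this holds once $k_g$ is large enough. For example, if $p=1/2$ and $\eta_g=1/3$, it holds for $k_g\ge2$.

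## 3 Analysis with One Group

We first give the whole budget to one group and drop the subscript. All proofs are in the appendix.

**The shortlist rule.** Keep $k$ seats, initially filled with untested candidates. Always test the seat with the lowest score, breaking ties by seat number. Replace a candidate whose score becomes negative by an untested one. At the end, hire the occupants.

The lowest seat score is always the bar. For $k=1$, this is the greedy policy of [5] without its acceptance threshold.

**Theorem 1.** *The shortlist rule has exponent $R(\frac1{k+1})$, and no policy has a larger one.*

For intuition, give a run of $n$ tests the weight $e^{sn}$ times its probability, where $s=R(t)$. Raising a score by $x$ has total weight about $e^{tx}$. Falling from $x$ back to zero has weight about $e^{-(1-t)x}$. In the dangerous runs, all $k$ seats climb slowly and then one collapses just before the budget ends. Their weight stays bounded when $kt\le1-t$.

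Thus a score of $x$ gives protection worth only $(1-t)x$. At a given rate $s$, the discount $t$ is larger for a noisier group.

## 4 Fairness Considerations with Two Groups

All the policies we construct use the shortlist rule within each group. They differ only in which group gets the next test, with ties broken arbitrarily. Our lower bounds on the error allow any behavior within groups.

**A single standard.** The *equal rule* tests the group with the lower bar. Let $s_{\rm eq}\in(0,c)$ be the unique solution of
$$k_1t_1(s)+(k_2+1)\,t_2(s)=1.$$

**Theorem 2 (Impossibility result).** *Every policy that tests group 2 only when $\xi_2\le\xi_1$ has*
$$\mathrm{err}_2(N)\ge e^{-s_{\rm eq}N-o(N)}.$$
*The equal rule has exponent $s_{\rm eq}$, so it is optimal among single-standard policies. If $\eta_1<\eta_2$, then under this rule $\mathrm{err}_2(N)/\mathrm{err}_1(N)$ grows exponentially in $N$.*

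To beat $s_{\rm eq}$, an employer must therefore sometimes keep testing the noisier group even though each of its shortlisted members looks better than the weakest one from the other group.

**An unknown budget.** Let $s_{\rm any}\in(0,c)$ be the unique solution of
$$\frac{k_1t_1(s)}{1-t_1(s)}+\frac{k_2t_2(s)}{1-t_2(s)}=1.$$
Both this equation and the previous one have a unique solution, because their left sides increase continuously from $0$ to more than $1$ on $[0,c]$.

Set $a_g=1-t_g(s_{\rm any})$. The *weighted rule* tests the group with the smaller $a_g\xi_g$.

**Theorem 3.** *No anytime policy has exponent larger than $s_{\rm any}$. The weighted rule has $\mathrm{err}_g(N)=e^{-s_{\rm any}N+o(N)}$ for both groups.*

When $\eta_1<\eta_2$, this rule asks the noisier group for $a_1/a_2>1$ times as much evidence, whatever the quotas.

**A known budget.** For $x,r\ge0$, define
$$F_g(x,r)=\max_{0\le t\le 1/(k_g+1)}\big[rR_g(t)+(1-t)x\big].$$
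We will see that $F_g(\xi_g,r)$ is a guarantee on the negative log-error of group $g$ if it receives all $r$ remaining tests. The *index rule* tests the group with the smaller $F_g(\xi_g,r)$.

The least $x\ge0$ with $F_g(x,u)\ge1$ is
$$D_g(u)=\max\Big\{0,\ \min_{0\le t\le1/(k_g+1)}\frac{1-uR_g(t)}{1-t}\Big\}.$$
Let $s_{\rm opt}$ be the largest $s\in[0,c]$ such that
$$\varphi_s(u):=su+k_1t_1(s)D_1(u)+k_2t_2(s)D_2(u)\le1\quad\text{for all }u\in[0,1/c].\tag{2}$$

**Theorem 4.** *The index rule has exponent $s_{\rm opt}$. Every policy has $\mathrm{err}(N)\ge e^{-s_{\rm opt}N-o(N)}$.*

**Corollary 5.** *If $c_1\ge(k_2+1)c_2$, then $s_{\rm opt}=c_2$.*

In this regime, an employer who knows the budget fills the openings of group 1 at no cost in the exponent. No anytime or single-standard policy can do so, since $s_{\rm eq},s_{\rm any}<c$.

**The price of a single standard.** We can now compare the three employers.

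**Theorem 6.** *If $\eta_1=\eta_2$, then all three exponents equal $R_1(\frac1{k_1+k_2+1})$. If $\eta_1<\eta_2$, then*
$$\frac{k_2+1}{k_2+2}\,s_{\rm opt}\ \le\ s_{\rm eq}\ <\ s_{\rm any}\ <\ s_{\rm opt}.$$
*For every $k_2$, the constant on the left is the best possible.*

With one opening for the noisier group, a single standard can therefore require almost 50% more tests for the same small error probability.

## 5 Scarce Skill

If (1) fails, the main risk may be that the employer never finds a promising candidate. Define $\gamma_g$ by
$$\lambda_g^{-\gamma_g}=1-p+p/\lambda_g.$$
Condition (1) says that $\gamma_g>1/(k_g+1)$. Let $b$ be the minimum of $R_g(\gamma_g)$ over the groups that violate it.

**Theorem 7.** *Suppose (1) fails for some group. Then no policy has exponent larger than $b$. The optimal single-standard exponent is $\min(s_{\rm eq},b)$, and the optimal anytime exponent is $\min(s_{\rm any},b)$.*

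In particular, a single standard costs nothing in the exponent when $b\le s_{\rm eq}$.

## 6 Discussion and Future Work

Under a hard budget, two candidates with the same posterior need not pose the same risk. A mistake about the one with noisier tests takes longer to expose and repair. An employer with correct beliefs and no group preference thus has a reason to demand more evidence from the noisier group. A regulator who forbids this should not expect equal false discovery rates to follow.

Our results concern exponents, which are governed by rare runs. Theorem 2 forces a better policy to use a double standard on some histories, but not necessarily on typical ones. Also, the quotas are fixed, so the standard affects who is tested and which individuals are hired, but not how many are hired from each group.

We have not determined the known-budget exponent when (1) fails and $b>s_{\rm any}$. Three or more groups, and Gaussian tests, are also left open.

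## A Proofs

Constants $C$ and the terms $O(\cdot)$ and $o(N)$ depend only on $p$, the noise levels and the quotas. In particular, they are uniform over policies, histories and the parameter $t$. A history includes the policy's random choices.

Let $\xi'_g\ge0$ be the $(k_g+1)$-th highest score in group $g$. Let $X_g$ be the sum of the $k_g+1$ highest scores, so that
$$X_g\ge k_g\xi_g+\xi_g'.\tag{3}$$
Each of $\xi_g,\xi'_g,X_g$ changes by $O(1)$ per test.

### A.1 Proofs from Section 3

Given the history, a candidate with score $U$ passes or fails with respective probabilities
$$\eta\,\frac{m(U+\ln\lambda)}{m(U)}\qquad\text{and}\qquad(1-\eta)\,\frac{m(U-\ln\lambda)}{m(U)}.\tag{4}$$
Hence a test multiplies the expectation of $e^{\beta U}/m(U)$ by $\rho(\beta)$.

**Lemma 8.** *Let $0\le t\le\frac1{k+1}$ and $kt\le\theta\le1-t$. Start the shortlist rule from any state it can reach. After $n$ tests,*
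$$\mathbb E\,e^{-\theta\xi(n)}\le C(n+1)^2e^{-\theta\xi(0)-nR(t)}.$$

*Proof.* Put $A=1-m(-\ln\lambda)\lambda^{1/(k+1)}$, which lies in $(0,1)$ by (1). For $\beta\in[t,1-t]$, define
$$f_\beta(U)=\frac{Ae^{(1-\beta)U}+(1-A)e^{tU}}{m(U)}.$$
For $U\ge0$ we have $Ae^{-\beta U}\le f_\beta(U)\le e^{-\beta U}/p$.

Since $\rho(1-\beta)\le\rho(t)$, a test multiplies the expectation of $f_\beta$ by at most $\rho(t)$. This remains true when rejected candidates are replaced, because
$$f_\beta(-\ln\lambda)\ge\frac{(1-A)\lambda^{-t}}{m(-\ln\lambda)}\ge1=f_\beta(0).$$

Call a state *balanced* if all seat scores are within one step, $\ln\lambda$, of each other. By induction, the $k-1$ highest seats are always within one step of each other. So an unbalanced state has a unique lowest seat, which is tested until balance returns.

Fix $0\le n'\le n''\le n$, and consider the event that $n'$ and $n''$ are the first and last balanced times in $[0,n]$. Let $i$ and $j$ be the seats selected by the rule at times $0$ and $n''$. On this event, only $i$ is tested before $n'$, only $j$ is tested after $n''$, and
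$$e^{-\theta(\xi(n)-\xi(0))}\le C\,
\frac{f_\theta(U_i(n'))}{f_\theta(U_i(0))}\cdot
\prod_{l=1}^k\frac{f_{\theta/k}(U_l(n''))}{f_{\theta/k}(U_l(n'))}\cdot
\frac{f_\theta(U_j(n))}{f_\theta(U_j(n''))}.$$
Both $\theta$ and $\theta/k$ lie in $[t,1-t]$. Multiply the first and third factors by the indicators that only $i$, respectively only $j$, is tested in the corresponding interval. The three factors then have conditional expectations at most $\rho(t)^{n'}$, $\rho(t)^{n''-n'}$ and $\rho(t)^{n-n''}$.

If no time is balanced, use the first factor alone with $n'=n$. Summing over these cases proves the lemma. ∎

Take $\theta=1-t$, use $\xi\ge0$, and optimize over $t$. This gives
$$\mathbb E\,e^{-\xi(n)}\le C(n+1)^2e^{-F(\xi(0),n)}.\tag{5}$$

**Slowed tests.** Our lower bounds use the following change of measure, and none of them uses (1).

For each test, let $\delta=\ln\lambda$ if its result is correct and $\delta=-\ln\lambda$ otherwise. To *slow* a test with parameter $t\in[0,1/2]$ is to change its probability of being correct to $(1-\eta)\lambda^{-t}/\rho(t)$. Then $\delta$ has mean $v=R'(t)\ge0$. The likelihood ratio of the original test to the slowed one is
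$$e^{-R(t)+t\delta}.\tag{6}$$

Put $\Delta=N^{2/3}$. Call a run of at most $N$ tests *regular* if, over every time interval, each of the following sums of $\delta$ is within $\Delta$ of the sum of its conditional means:

- the sum over the tests of any one candidate;
- the sum over all slowed tests in any one group.

Index the candidates by the order in which they are first tested during the run. There are then $O(N^3)$ such sums. After centering and conditioning on the skills, each is a sum of bounded martingale differences. By Azuma's inequality, under each changed measure below, the run is regular with probability at least $1/2$ for large $N$.

**Lemma 9 (Slow climb).** *Fix a history and a set $\mathcal G$ of one or both groups. For $g\in\mathcal G$, let $t_g\in[0,1/2]$ satisfy $R_g(t_g)=s$. Count time from this history, and let $T\le N$ be a stopping time. For every policy,*
$$\mathbb E\exp\Big(sT-\sum_{g\in\mathcal G}t_gX_g(T)\Big)\ge\exp\Big(-\sum_{g\in\mathcal G}t_gX_g(0)-o(N)\Big).$$
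*If the history is empty and $\mathcal G=\{1,2\}$, the expectation may be restricted to the event $S$ that, up to time $T$, neither bar falls more than $\Delta$ below an earlier value.*

*Proof.* Let $Q$ keep the law of the skills and slow every test of a skilled candidate in $g\in\mathcal G$, with parameter $t_g$. Write $v_g=R_g'(t_g)$, and let $n_g$ count the slowed tests in group $g$ up to time $T$. On a regular run, (6) gives
$$\frac{dP}{dQ}\Big|_T\ge\exp\Big(-sT+\sum_g t_gv_gn_g-O(\Delta)\Big).$$

On such a run, a skilled candidate gains at most $v_g$ per test, plus $\Delta$ in total. An unskilled candidate gains at most $\Delta$. The $k_g+1$ leaders at time $T$ began with total score at most $X_g(0)$, so
$$X_g(T)\le X_g(0)+v_gn_g+O(\Delta).$$
Combining the two displays and integrating over regular runs proves the first claim.

For the second, we check that a regular run from the empty history lies in $S$. If a bar exceeds $\Delta$, then the $k_g$ leaders are all skilled, and none of them later loses more than $\Delta$. If the bar is at most $\Delta$, it cannot fall by more than $\Delta$ because it stays nonnegative. ∎

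**Lemma 10 (Slow fall).** *Fix a history, a group and $t\in[0,1/2]$, and let $v=R'(t)$. Suppose a policy hires after $r\le N$ further tests, where $rv\le\xi-\xi'$. Its conditional probability of a bad hire in this group is at least*
$$\exp\big(-\xi-r(R(t)-tv)-o(N)\big).$$
*If also $rv\ge\xi-\xi'-O(1)$, this probability is at least*
$$\exp\big(-rR(t)-(1-t)\xi-t\xi'-o(N)\big).\tag{7}$$

*Proof.* Let $j$ be the candidate currently ranked $k$, and let $H$ be the set of the $k-1$ candidates ranked above $j$. Let $B$ be the event that, at the end, every member of the group outside $H$ has score at most $U_j+2\Delta$.

Some hire lies outside $H$. On $B$, that hire is unskilled with posterior probability at least $\varepsilon(U_j+2\Delta)\ge e^{-2\Delta}\varepsilon(U_j)$. Since $B$ is determined by the observations, the error probability is at least
$$e^{-2\Delta}\,P(B,\ j\text{ unskilled})\ge(1-p)e^{-2\Delta-\xi}\,P(B\mid j\text{ unskilled}).$$

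Condition on $j$ being unskilled. Let $Q$ slow the tests of $j$ and of all skilled members of the group. On a regular run, any other candidate gains at most $rv+2\Delta$ relative to $j$. Since $rv\le\xi-\xi'$, the event $B$ holds.

Concavity gives $R(t)-tv\ge0$. At most $r$ tests are slowed, so on a regular run (6) gives $dP/dQ\ge\exp(-r(R(t)-tv)-\Delta)$. This proves the first bound. Substituting $rv=\xi-\xi'+O(1)$ gives (7). ∎

**Lemma 11.** *After any history with $r$ tests remaining, every policy makes a bad hire in a given group with conditional probability at least $\exp(-F(X/k,r)-o(N))$.*

*Proof.* Put $\bar t=1/(k+1)$. For $t\le\bar t$ we have $t\le(1-t)/k$, so (3) gives
$$(1-t)\xi+t\xi'\le(1-t)X/k.\tag{8}$$

If $rR'(0)\le\xi-\xi'$, apply Lemma 10 with $t=0$. If $rR'(\bar t)\le\xi-\xi'<rR'(0)$, choose $t\le\bar t$ with $rR'(t)=\xi-\xi'$ and apply (7). In both cases (8) finishes the proof.

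Otherwise, let $T\le r$ be the first time at which $(r-T)R'(\bar t)\le\xi(T)-\xi'(T)$. Equality holds there up to $O(1)$. By (7) and (8), the conditional error at time $T$ is at least
$$\exp\big(-(r-T)R(\bar t)-\bar tX(T)-o(N)\big).$$
By Lemma 9, the expectation of this quantity is at least $\exp(-rR(\bar t)-\bar tX(0)-o(N))$. Since $\bar t=(1-\bar t)/k$, the claim follows. ∎

*Proof of Theorem 1.* The shortlist rule has $\mathrm{err}(N)\le(k/p)\,\mathbb Ee^{-\xi(N)}$. Apply (5) and Lemma 11 at the empty history, where $F(0,N)=NR(\frac1{k+1})$. ∎

### A.2 Proofs from Section 4

We write $t_g=t_g(s)$ and $v_g=R_g'(t_g)$ when $s$ is understood. The next lemma gives the upper bounds for all three rules.

**Lemma 12.** *Fix $s\in[0,c]$ and a group $g$. Suppose a policy uses the shortlist rule within each group. Suppose also that whenever it chooses group $h$ with $r$ tests remaining,*
$$F_g(\xi_g,r)\ge sr+k_1t_1\xi_1+k_2t_2\xi_2.\tag{9}$$
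*Then $\mathrm{err}_g(N)\le e^{-sN+O(\ln N)}$.*

*Proof.* Indexed by their own numbers of tests, the two shortlists are independent Markov chains. Sum over the $n+1$ ways of splitting the first $n$ tests between the groups, and apply Lemma 8 to each chain with $\theta=k_it_i$. This gives
$$\mathbb E\exp\big(-k_1t_1\xi_1(n)-k_2t_2\xi_2(n)\big)\le C(n+1)^5e^{-sn}.\tag{10}$$

It suffices to bound $\mathbb Ee^{-\xi_g(N)}$. By (5), runs that never test group $h$ contribute at most $CN^2e^{-c_gN}$.

Now consider runs in which the last test of group $h$ is test $n+1$, and put $r=N-n$. Group $g$ then receives the final $r-1$ tests. By the Markov property and (5), these runs contribute at most
$$CN^2\,\mathbb E\big[\mathbf 1\{\text{test }n+1\text{ goes to }h\}\,e^{-F_g(\xi_g(n),r-1)}\big].$$
Since $F_g(x,r-1)\ge F_g(x,r)-c_g$, (9) and (10) bound this by $CN^7e^{-sN}$. Summing over $n$ finishes the proof. ∎

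**Lemma 13.** *Fix $s\in[0,c]$, a group $g$ and a constant $w>0$ with $k_gt_g+wk_ht_h\ge1-t_g$. Every policy that tests group $g$ only when $w\xi_g\le\xi_h$ has $\mathrm{err}_g(N)\ge e^{-sN-o(N)}$.*

*Proof.* Let $T\le N$ be the first time at which $(N-T)v_g\le\xi_g-\xi'_g$. Equality holds there up to $O(1)$.

On the event $S$ of Lemma 9 we have $\xi_h(T)\ge w\xi_g(T)-O(\Delta)$. To see this, look at the last test of group $g$ up to time $T$; if there is none, then $\xi_g(T)=0$. By (3), on $S$ at time $T$,
$$t_1X_1+t_2X_2\ge(1-t_g)\xi_g+t_g\xi_g'-O(\Delta).$$
So by (7), the conditional error on $S$ is at least
$$\exp\big(-s(N-T)-t_1X_1(T)-t_2X_2(T)-o(N)\big).$$
Take expectations and apply Lemma 9. ∎

*Proof of Theorem 2.* For the lower bound, apply Lemma 13 with $g=2$, $w=1$ and $s=s_{\rm eq}$.

The equal rule tests $h$ only when $\xi_h\le\xi_g$. Since $F_g(\xi_g,r)\ge sr+(1-t_g)\xi_g$, condition (9) holds whenever
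$$k_1t_1+k_2t_2+t_g\le1.$$
At $s=s_{\rm eq}$ this is true for both groups. If $\eta_1<\eta_2$, it is strict for $g=1$, so it also holds for $g=1$ at some $s\in(s_{\rm eq},c)$. Lemma 12 gives the remaining claims. ∎

*Proof of Theorem 3.* Let $s=s_{\rm any}$. The numbers $k_it_i/a_i$ sum to one, so
$$\min_i a_i\xi_i\le k_1t_1\xi_1+k_2t_2\xi_2\le\max_i a_i\xi_i.\tag{11}$$
The right inequality gives (9) for the weighted rule, for both choices of $g$. Lemma 13 with $w=a_g/a_h$ gives the matching lower bound for each group.

Now take any anytime policy and any time $n$. Let $g$ minimize $a_g\xi_g(n)$, and put
$$r=\big\lfloor(\xi_g(n)-\xi'_g(n))/v_g\big\rfloor.$$
Since $s<c$, we have $v_g>0$, and so $r\le Cn$. Apply (7) with horizon $(C+1)n$. By (3) and (11), the conditional error of hiring at time $n+r$ is at least
$$\exp\big(-sr-t_1X_1(n)-t_2X_2(n)-o(n)\big).$$
The first $n$ tests do not depend on the budget. Therefore
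$$\sum_{M=n}^{(C+1)n}e^{sM}\mathrm{err}(M)\ge e^{-o(n)}\,\mathbb E\,e^{sn-t_1X_1(n)-t_2X_2(n)}\ge e^{-o(n)},$$
by Lemma 9. Thus $\mathrm{err}(M)\ge e^{-sM-o(M)}$ along a sequence $M\to\infty$. ∎

*Proof of Theorem 4.* Let $s=s_{\rm opt}$. Each $F_g$ is Lipschitz, nondecreasing in both arguments, and positively homogeneous.

*Upper bound on the error.* Suppose the index rule chooses $h$. Put $J=F_g(\xi_g,r)\ge F_h(\xi_h,r)$ and $u=r/J$. Since $J\ge rc$, we have $u\le1/c$. For both groups $F_i(\xi_i/J,u)\le1$, which implies $\xi_i\le JD_i(u)$. Hence
$$sr+k_1t_1\xi_1+k_2t_2\xi_2\le J\varphi_s(u)\le J.$$
This is (9), so Lemma 12 applies to both groups.

*Lower bound on the error.* If $s=c$, apply Lemma 11 at the empty history. Otherwise, by continuity and compactness, some $u\in[0,1/c]$ has $\varphi_s(u)=1$. For an arbitrary policy, define
$$J(n)=\min_gF_g\big(X_g(n)/k_g,\ N-n\big).$$
Let $T\le N$ be the first time at which $N-T\le uJ(T)$. We have $uJ(0)=ucN\le N$, and $J$ changes by $O(1)$ per test. Hence $N-T\ge uJ(T)-O(1)$.

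At time $T$, both groups satisfy $F_g(X_g/k_g,uJ)\ge J$, so $X_g\ge k_gJD_g(u)$. Consequently
$$s(N-T)+t_1X_1(T)+t_2X_2(T)\ge J(T)\varphi_s(u)-O(1)=J(T)-O(1).$$
Apply Lemma 11 at time $T$ to the group attaining the minimum, and then Lemma 9:
$$\mathrm{err}(N)\ge\mathbb E\,e^{-J(T)-o(N)}\ge e^{-sN-o(N)}\,\mathbb E\,e^{sT-t_1X_1(T)-t_2X_2(T)}\ge e^{-sN-o(N)}.\qquad∎$$

*Proof of Corollary 5.* Take $s=c_2=c$, so that $t_2=1/(k_2+1)$, and let $u\le1/s$. Using $t=0$ and $t=t_2$ in the definition of $D_2$ gives
$$k_2t_2D_2(u)\le1-\max(t_2,su).$$
By convexity, $t_1\le\frac{s}{c_1(k_1+1)}$. Also $D_1(u)\le\frac{k_1+1}{k_1}(1-uc_1)^+$. Therefore
$$k_1t_1D_1(u)\le(s/c_1-su)^+\le(t_2-su)^+.$$
Adding $su$ to these two bounds gives $\varphi_s(u)\le1$. ∎

*Proof of Theorem 6.* *Strict inequalities.* Suppose $\eta_1<\eta_2$. At $s=s_{\rm eq}$,
$$\sum_g\frac{k_gt_g}{1-t_g}<\frac{k_1t_1+k_2t_2}{1-t_2}=1,$$
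so $s_{\rm eq}<s_{\rm any}$.

Now let $s=s_{\rm any}$ and $u\le1/c$. Then $1-su>0$ and $D_g(u)\le(1-su)/(1-t_g)$, which gives $\varphi_s(u)\le1$. Equality would require the interior point $t_g$ to minimize $(1-uR_g(t))/(1-t)$ for both groups. Differentiating, it would require
$$1-su=u(1-t_1)v_1=u(1-t_2)v_2.$$
A slowed test is correct with a probability $q\ge1/2$ that satisfies $q(1-q)=\eta_g(1-\eta_g)e^{2s}$. Hence
$$v_g=\ln\lambda_g\,\sqrt{1-4\eta_g(1-\eta_g)e^{2s}}.$$
So $v_1>v_2$, and since $t_1<t_2$, equality is impossible. By compactness, (2) also holds for slightly larger $s$. Thus $s_{\rm any}<s_{\rm opt}$.

*Equal noise.* If $\eta_1=\eta_2$, the defining equations give $s_{\rm eq}=s_{\rm any}=s=R(t)$, where $t=1/(k_1+k_2+1)$. Take $u=1/(s+(1-t)v)$. The tangent bound $R(t')\le s+(t'-t)v$ shows that $u\le1/c$ and that $D_g(u)=(1-su)/(1-t)$. So $\varphi_s(u)=1$. As $\varphi_s(u)$ is strictly increasing in $s$, we get $s_{\rm opt}=s$.

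*The ratio.* At $s=s_{\rm opt}$, condition (2) with $u=0$ gives $k_1t_1+k_2t_2\le1$. Since $t_2\le1/(k_2+1)$,
$$k_1t_1+(k_2+1)t_2\le\frac{k_2+2}{k_2+1}.$$
The left side is convex in $s$ and vanishes at zero. It is therefore at most $1$ at $\frac{k_2+1}{k_2+2}s_{\rm opt}$, which proves the bound.

*Tightness.* Take $\ln\lambda_2=L$ and $\ln\lambda_1=(k_1+2)L$, with $p$ close enough to $1$ for (1) to hold. On $[0,1/2]$ we have $|R_g(t)-t\ln\lambda_g|\le\ln2$. So as $L\to\infty$,
$$\frac{c_1}L\to\frac{k_1+2}{k_1+1},\qquad\frac{c_2}L\to\frac1{k_2+1},\qquad\frac{s_{\rm eq}}L\to\Big(\frac{k_1}{k_1+2}+k_2+1\Big)^{-1}.$$
For large $L$, Corollary 5 gives $s_{\rm opt}=c_2$. Letting $L\to\infty$ and then $k_1\to\infty$, the ratio $s_{\rm eq}/s_{\rm opt}$ tends to $(k_2+1)/(k_2+2)$. ∎

### A.3 Proofs from Section 5

*Proof of Theorem 7.* Consider a group that violates (1), so that $\gamma\le1/2$. Define a law $Q$ on observed histories as follows. A member of this group whose score is nonnegative passes with probability $\eta\lambda^\gamma/\rho(\gamma)\le1/2$. All other tests follow (4).

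Let $\psi(U)=m(U)e^{-\gamma U}$. This function is convex and equals $1$ at both $-\ln\lambda$ and $0$. Hence $\psi\ge1$ on $[0,\infty)$.

By (4), a modified test that moves a score from $U$ to $U'$ has likelihood ratio $\rho(\gamma)\psi(U')/\psi(U)$. For each candidate, every stretch of modified tests starts at $0$ and ends at $-\ln\lambda$ or at a nonnegative score. The ratios of $\psi$ telescope over each stretch, so $dP/dQ\ge\rho(\gamma)^N$.

Under $Q$, nonnegative scores in this group have nonpositive drift. By Azuma's inequality and a union bound over candidates and time intervals, with probability at least $1/2$ no score in the group exceeds $\Delta$. Therefore
$$\mathrm{err}(N)\ge\tfrac12\,\rho(\gamma)^N\varepsilon(\Delta),$$
and no exponent exceeds $b$. The lower bounds on the error in Theorems 2 and 3 still hold, since they did not use (1).

For achievability, fix $s<\min(s_{\rm eq},b)$ for the equal rule, or $s<\min(s_{\rm any},b)$ for the weighted rule. Then $t_g(s)<\gamma_g$ for both groups. Lemma 8 holds for $t=t_g(s)$, with $A=1-\lambda_g^{t-\gamma_g}>0$ and constants that depend on $s$.

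Consequently Lemma 12 holds with $F_g(x,r)$ replaced by $sr+(1-t_g)x$. The proofs of Theorems 2 and 3 verified (9) in exactly this form, at $s_{\rm eq}$ and $s_{\rm any}$ respectively. The inequality persists for smaller $s$ because $t_1$ and $t_2$ are increasing. Letting $s$ increase to its limit completes the proof. ∎
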